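\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}

\title{Bayesian low-rank matrix estimation: a short proof of the oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bayesian low-rank estimation: a short proof}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Alquier (2013) gave an oracle inequality for reduced rank regression with a hierarchical Gaussian prior on the factors. We give a short, self-contained proof: the variances are integrated out of the prior, which is then compared with a single isotropic Gaussian by Jensen's inequality. The leading constant improves from $1+\epsilon$ to $1$. The original statement needs a correction, as its right-hand side can be negative. Our version holds for all values of the parameters, and implies the original one, constants included, under an explicit condition on the noise level. This condition is weaker than the one the original argument tacitly requires.
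\\
\\
{\bf Keywords:} Bayesian inference, reduced rank regression, PAC-Bayesian bounds, sharp oracle inequalities, Student distribution.
\end{abstract}

\section{Introduction}

A common Bayesian way to estimate a low-rank matrix is to write it as a product of two factors, and to give each pair of columns a random variance that can switch it off~\cite{Babacan}. Alquier~\cite[Theorem 1]{Alquier} showed that, in reduced rank regression, the resulting estimator adapts to the unknown rank. Up to logarithms, it attains the rate of rank-penalized least squares~\cite{Bunea}.

His proof combines a PAC-Bayesian inequality with a lower bound on the prior mass of a small ball. This lower bound takes most of the work. One confines the variances to a suitable event, separates the active columns from the inactive ones, and treats the former entry by entry and the latter by Gaussian tails and a union bound.

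The purpose of this note is to remove all these steps. Once its variance is integrated out, a pair of columns has a density whose negative logarithm is a concave function of the squared norm. Its Kullback divergence from a Gaussian is therefore controlled by a second moment, and one computation covers active and inactive columns alike.

One reservation is necessary. The inequality printed in~\cite{Alquier} is false for some values of the parameters, so it cannot be proved verbatim. We prove it with the same assumptions, the same estimator and constants at least as good, after putting a floor under a quantity that appears inside its logarithms. Remarks~\ref{rmk_compare} to~\ref{rmk_floor} describe exactly what changes.

Section~\ref{section_model} sets the notation and discusses earlier work. Section~\ref{section_theorem} contains the theorem and its proof, including a proof of the PAC-Bayesian inequality.

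\section{Model and prior}
\label{section_model}

\subsection{Reduced rank regression}

The data are a fixed $\ell\times p$ design $X$ and the response
$$ Y=XB+\mathcal{E}, $$
where $B$ is an unknown $p\times m$ matrix. The entries of $\mathcal{E}$ are i.i.d. and centered. As in~\cite{Alquier}, we are given $s>0$ such that one of the following holds:
\begin{itemize}
\item {\bf Assumption (A1):} $\mathcal{E}_{1,1}\sim\mathcal{N}(0,\sigma^2)$ with $\sigma^2\leq s^2$.
\item {\bf Assumption (A2):} $\mathcal{E}_{1,1}$ has a density that vanishes outside an interval $[-\zeta,\zeta]$ and is at least $f_{\min}>0$ on it, and $\mathbb{E}|\mathcal{E}_{1,1}|\leq 2f_{\min}s^2$.
\end{itemize}
We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the Euclidean norm, and $M_j$ for the $j$-th column of a matrix $M$.

\subsection{The hierarchical prior}

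Fix $1\leq k\leq\min(p,m)$. The candidates for $B$ are the products $\mu\nu^T$, with $\mu$ of size $p\times k$ and $\nu$ of size $m\times k$. The prior $\pi$ of~\cite{Babacan} is the law of $(\mu,\nu)$ obtained as follows. Draw $1/\gamma_1,\dots,1/\gamma_k$ independently from the Gamma distribution with shape $a$ and rate $b$. Then draw all the entries independently, those of $\mu_j$ and $\nu_j$ from $\mathcal{N}(0,\gamma_j)$. The estimator is
$$ \hat{B}_\lambda=\int\mu\nu^T\,{\rm d}\hat{\rho}_\lambda,
\qquad
\frac{{\rm d}\hat{\rho}_\lambda}{{\rm d}\pi}(\mu,\nu)\propto\exp\left(-\lambda\|Y-X\mu\nu^T\|_F^2\right). $$
Only $X\hat{B}_\lambda$ matters below. We read it as $\int X\mu\nu^T{\rm d}\hat{\rho}_\lambda$, which converges whatever the rank of $X$. With the abbreviations
$$ t=\frac{s^2}{\ell p},\qquad D=k^2(m^2+p^2), $$
the tuning of~\cite{Alquier}, which we keep throughout, is
\begin{equation}
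\label{tuning}
a=1,\qquad b=\frac{t}{2D},\qquad \lambda=\frac{1}{4s^2}.
\end{equation}

\subsection{Earlier analyses}

Call $(J,M,N)$ {\it admissible} if $J\subset\{1,\dots,k\}$, $M$ is $p\times k$, $N$ is $m\times k$, and $M_j$ and $N_j$ vanish for $j\notin J$. Theorem 1 in the corrected version of~\cite{Alquier} asserts that, for every admissible triple and every $\epsilon>0$, the risk $\mathbb{E}\|X\hat{B}_\lambda-XB\|_F^2$ is at most
\begin{multline}
\label{printed}
(1+\epsilon)\|X(MN^T-B)\|_F^2+6s^2(m+p)|J|\log\frac{1.34}{t}+8s^2k\log\frac{22.17D}{t}
\\
+\left(4+\frac{4}{\epsilon}\right)t\left\{4s^2+\|X\|_F^2\left(\|M\|_F^2+\|N\|_F^2+t\right)\right\}
\\
+8s^2\left(\|M\|_F^2+\|N\|_F^2+\log 2\right).
\end{multline}
Its starting point, and ours, is the PAC-Bayesian inequality of Dalalyan and Tsybakov~\cite{DT1}, which extends the work of Leung and Barron~\cite{LB}.

Similar oracle inequalities were later obtained for matrix completion~\cite{MaiAlquier} and, again through small balls, for non-negative factorization~\cite{AlquierGuedj}. Variational approximations under the present prior are studied in~\cite{Cottet,AlquierRidgway}. Cottet and Alquier~\cite{Cottet} come closest to our computation, as they insert Gaussian laws for the factors into a PAC-Bayesian bound for 1-bit matrix completion. They keep the $\gamma_j$ as parameters, and choose one law for them on the active columns and another on the inactive ones.

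That a Gamma mixture of precisions gives a Student distribution is classical. It is used to explain sparsity in~\cite{Tipping}, and a related logarithmic penalty on the columns of a factorization appears in~\cite{Tan}. The idea of pairing a heavy-tailed prior with a centered perturbation of the oracle, to get leading constant $1$ and a logarithmic remainder, comes from~\cite{DT1,DT2}. Dalalyan~\cite{Dalalyan} applied it to matrices with a spectral Student prior, hence to a different estimator. His perturbation is a translate of the prior. Under~\eqref{tuning} the prior has infinite variance, and we use a Gaussian instead. What we add is the observation that these ingredients together give the bound of~\cite{Alquier} in a few lines.

\section{Theoretical analysis}
\label{section_theorem}

\subsection{Theorem}

\begin{thm}
\label{thm_main}
Suppose that {\bf (A1)} or {\bf (A2)} holds, and choose $a,b,\lambda$ as in~\eqref{tuning}. For every admissible $(J,M,N)$,
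\begin{multline}
\label{sharp}
\mathbb{E}\|X\hat{B}_\lambda-XB\|_F^2
\leq\|X(MN^T-B)\|_F^2+4t\|X\|_F^2\left(\|M\|_F^2+\|N\|_F^2+t\right)
\\
+4s^2k\log(6D)+2s^2(m+p+2)\sum_{j\in J}\log\left(1+\frac{\|M_j\|^2+\|N_j\|^2}{4t}\right).
\end{multline}
Consequently, with $L=\max\left\{\frac{\ell p}{s^2},\frac{3}{4},\frac{\sqrt{m+p+2}}{6}\right\}$,
\begin{multline}
\label{main}
\mathbb{E}\|X\hat{B}_\lambda-XB\|_F^2\leq\|X(MN^T-B)\|_F^2
\\
+6s^2(m+p)|J|\log(1.34L)+8s^2k\log(3DL)
\\
+4t\|X\|_F^2\left(\|M\|_F^2+\|N\|_F^2+t\right)+8s^2\left(\|M\|_F^2+\|N\|_F^2\right).
\end{multline}
\end{thm}

The following remarks compare this with~\eqref{printed}. They are not used in the proof.

\begin{rmk}
\label{rmk_compare}
If
\begin{equation}
\label{range}
\frac{\ell p}{s^2}\geq\max\left\{\frac{3}{4},\frac{\sqrt{m+p+2}}{6}\right\},
\end{equation}
then $L=1/t$, and each term of~\eqref{main} is at most the corresponding term of~\eqref{printed}, for every $\epsilon>0$. The rate announced in~\cite{Alquier} follows even without~\eqref{range}. Indeed, let $B=MN^T$ with $|J|=k_0\geq1$, let the entries of $X$, $M$ and $N$ be bounded by a constant, and fix $s$. Then~\eqref{main} is $O(k_0(m+p)\log(\ell(m+p)))$.
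\end{rmk}

\begin{rmk}
\label{rmk_false}
Without any restriction, the bound~\eqref{printed} is false. Let $t>1.34$, $B=0$, $M=0$, $N=0$ and $J=\{1\}$. As $m\to\infty$, the second term is negative and linear in $m$, while the others are $O(\log m)$. For instance, with $\ell=p=k=1$, $X=1$, $s^2=2$, $\epsilon=1$ and $m=1000$, the value of~\eqref{printed} is below $-4000$.

The argument in~\cite{Alquier} needs more than~\eqref{range}. In the estimate for $N$ that is deduced there by symmetry, $\sqrt{3\pi pk/4}$ should be $\sqrt{3\pi mk/4}$. The coefficient of $|J|$ then becomes
$$ 2s^2\left(p\log\frac{3\pi pk}{4t}+m\log\frac{3\pi mk}{4t}\right)\geq 2s^2(m+p)\log\frac{3\pi k(m+p)}{8t}. $$
This can be bounded by $6s^2(m+p)\log(1.34/t)$ only if $t^{-2}\geq0.48\,k(m+p)$, a condition that implies~\eqref{range}.
\end{rmk}

\begin{rmk}
\label{rmk_floor}
However small $t$ is, no choice of $\rho$ in Theorem~\ref{thm_pac} below gives~\eqref{printed} in all dimensions. Fix $s$ and $\epsilon$, and take $\ell=p=k=1$, $X=1$, $M=\sqrt{m}$, $N=(\sqrt{m},0,\dots,0)^T$ and $B=MN^T$. Then~\eqref{printed} is $O(m)$. Under $\pi$, the vector $u=\nu/\|\nu\|$ is uniform on the sphere, and $\|\mu\nu^T-B\|_F^2\geq m^2(1-u_1^2)$. The variable $1-u_1^2$ is ${\rm Beta}(\frac{m-1}{2},\frac12)$, so it is below $\delta$ with probability at most $\delta^{(m-1)/2}$. Take $\delta=m^{-1/2}$. By Jensen's inequality, the right-hand side of~\eqref{pac} is at least
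$$ -\frac{1}{\lambda}\log\int e^{-\lambda\|\mu\nu^T-B\|_F^2}{\rm d}\pi
\geq-\frac{1}{\lambda}\log\left(m^{-\frac{m-1}{4}}+e^{-\lambda m^{3/2}}\right)\sim s^2m\log m. $$
This is why the floor in $L$ grows with the dimension.
\end{rmk}

\subsection{Proof}

We begin with the PAC-Bayesian inequality. Both the statement and the argument are due to Dalalyan and Tsybakov~\cite[Theorem 1]{DT1}. Let $\mathcal{K}(\rho,\pi)=\int\log\frac{{\rm d}\rho}{{\rm d}\pi}\,{\rm d}\rho$ if $\rho\ll\pi$, and $\mathcal{K}(\rho,\pi)=\infty$ otherwise.

\begin{thm}
\label{thm_pac}
Suppose that {\bf (A1)} or {\bf (A2)} holds and that $\lambda=1/(4s^2)$. Every probability distribution $\rho$ on the pairs $(\mu,\nu)$ satisfies
\begin{equation}
\label{pac}
\mathbb{E}\|X\hat{B}_\lambda-XB\|_F^2\leq\int\|X\mu\nu^T-XB\|_F^2\,{\rm d}\rho+4s^2\mathcal{K}(\rho,\pi).
\end{equation}
\end{thm}

\noindent\textit{Proof of Theorem~\ref{thm_pac}.}
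We may assume that the right-hand side is finite. Put $G=X\mu\nu^T$, $\hat{G}=X\hat{B}_\lambda$, $r=\|Y-G\|_F^2$ and $V=\int\|G-\hat{G}\|_F^2\,{\rm d}\hat{\rho}_\lambda$. Jensen's inequality, applied under $\hat{\rho}_\lambda$ and then under $\rho$, gives
$$ \|Y-\hat{G}\|_F^2+V=\int r\,{\rm d}\hat{\rho}_\lambda
\leq-\frac{1}{\lambda}\log\int e^{-\lambda r}{\rm d}\pi
\leq\int r\,{\rm d}\rho+\frac{\mathcal{K}(\rho,\pi)}{\lambda}. $$
In particular, $\|\hat{G}\|_F^2$ and $V$ are integrable. Substitute $Y=XB+\mathcal{E}$, take expectations and cancel $\mathbb{E}\|\mathcal{E}\|_F^2$. This yields~\eqref{pac} with the extra term $\mathbb{E}V-2\mathbb{E}\langle\mathcal{E},\hat{G}\rangle$ on the left. We show that this term is non-negative, which is obvious if $\mathcal{E}=0$.

Let $\xi$ be an entry of $\mathcal{E}$, let $f$ be its density, and set
$$ T(x)=\int_x^\infty zf(z)\,{\rm d}z=\int_{-\infty}^x(-z)f(z)\,{\rm d}z. $$
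Under {\bf (A1)}, $T=\sigma^2f$. Under {\bf (A2)}, $T$ vanishes outside $[-\zeta,\zeta]$ and $T\leq T(0)=\mathbb{E}|\xi|/2$. In both cases $T\leq s^2f$. So, for a non-decreasing $C^1$ function $h$, Tonelli's theorem on each half-line gives
$$ \mathbb{E}[\xi h(\xi)]=\mathbb{E}\left[\xi\int_0^\xi h'(x)\,{\rm d}x\right]=\int h'(x)T(x)\,{\rm d}x\leq s^2\,\mathbb{E}h'(\xi). $$
The factor $e^{-\lambda r}$ allows differentiation under the integral sign, and
$$ \frac{\partial\hat{G}_{i,j}}{\partial Y_{i,j}}=2\lambda\int(G_{i,j}-\hat{G}_{i,j})^2\,{\rm d}\hat{\rho}_\lambda\geq0. $$
Apply the previous inequality to $\hat{G}_{i,j}$ as a function of $\mathcal{E}_{i,j}$, conditionally on the other entries, and sum over $(i,j)$. We get $2\mathbb{E}\langle\mathcal{E},\hat{G}\rangle\leq4\lambda s^2\,\mathbb{E}V=\mathbb{E}V$.
$\square$

\medskip

\noindent\textit{Proof of Theorem~\ref{thm_main}.}
Put
$$ n=\frac{m+p}{2},\qquad\tau=\frac{2t}{n},\qquad x_j=\|M_j\|^2+\|N_j\|^2, $$
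and note that $2\leq n+1\leq D$. We apply Theorem~\ref{thm_pac} to the law $\rho$ of
$$ (\mu,\nu)=(M+\sqrt{\tau}\,U,\;N+\sqrt{\tau}\,W), $$
where all the entries of $U$ and $W$ are independent $\mathcal{N}(0,1)$.

\medskip

\noindent{\it The integral.} The four terms of
$$ X\mu\nu^T-XB=X(MN^T-B)+\sqrt{\tau}\,XUN^T+\sqrt{\tau}\,XMW^T+\tau XUW^T $$
are orthogonal in $L^2$, since each cross product is odd in $U$ or in $W$. The second moments of the last three add up to
\begin{equation}
\label{step_integral}
\tau\|X\|_F^2\|N\|_F^2+\tau m\|XM\|_F^2+\tau^2mk\|X\|_F^2
\leq4t\|X\|_F^2\left(\|M\|_F^2+\|N\|_F^2+t\right),
\end{equation}
because $1\leq m\leq2n$ and $mk\leq mp\leq n^2$.

\medskip

\noindent{\it The divergence.} Under $\pi$, the vectors $w_j=(\mu_j,\nu_j)\in\mathbb{R}^{2n}$ are i.i.d. Integrating over $z=1/\gamma_j$, we find their density:
$$ q(w)=\int_0^\infty\left(\frac{z}{2\pi}\right)^ne^{-z\|w\|^2/2}\,be^{-bz}\,{\rm d}z
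=\frac{b\,\Gamma(n+1)}{(2\pi)^n\left(b+\|w\|^2/2\right)^{n+1}}. $$
Here $\Gamma(n+1)\geq\int_n^\infty n^ne^{-z}{\rm d}z=(n/e)^n$. Under $\rho$, the $w_j$ are independent Gaussian vectors. The law $\rho_j$ of $w_j$ has entropy $n\log(2\pi e\tau)$, and $\int\|w\|^2{\rm d}\rho_j=x_j+4t$. By concavity of the logarithm,
\begin{align}
\nonumber
\mathcal{K}(\rho_j,q)
&\leq-n\log(2\pi e\tau)-\log b-n\log\frac{n}{2\pi e}+(n+1)\log\left(b+2t+\frac{x_j}{2}\right)
\\
\nonumber
&=\log(4D)+(n+1)\log\left(1+\frac{1}{4D}+\frac{x_j}{4t}\right)
\\
\label{step_kl}
&\leq\log(6D)+(n+1)\log\left(1+\frac{x_j}{4t}\right).
\end{align}
The equality uses $n\tau=2t=4Db$, and the last line uses $(1+\frac{1}{4D})^{n+1}\leq e^{1/4}<\frac32$. Now $\mathcal{K}(\rho,\pi)=\sum_{j=1}^k\mathcal{K}(\rho_j,q)$, and $x_j=0$ for $j\notin J$. Inserting~\eqref{step_integral} and~\eqref{step_kl} into~\eqref{pac} proves~\eqref{sharp}.

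\medskip

\noindent{\it The constants.} Let $\Lambda=\max\{1,(n+1)L/8\}$. Since $L\geq3/4$ and $n+1\leq18L^2$, we have $\Lambda\leq(1.34L)^3$. Also $1\leq\Lambda\leq DL$. Using $1+y\leq\Lambda e^{y/\Lambda}$ and $1/t\leq L$,
\begin{align*}
(n+1)\log\left(1+\frac{x_j}{4t}\right)&\leq(n+1)\log\Lambda+2x_j
\\
&\leq3n\log(1.34L)+\log(DL)+2x_j.
\end{align*}
Sum over $j\in J$, and use $|J|\leq k$ and $6D\cdot DL\leq(3DL)^2$. The second line of~\eqref{sharp} is then at most
$$ 4s^2\left\{3n|J|\log(1.34L)+2k\log(3DL)+2\|M\|_F^2+2\|N\|_F^2\right\}, $$
which proves~\eqref{main}.
$\square$

\section{Conclusion}

The oracle inequality for the hierarchical Gaussian prior follows from the Student form of its marginals and two Gaussian second moments. The same argument gives leading constant $1$. Outside the range~\eqref{range} we prove~\eqref{sharp} and~\eqref{main}, and we do not claim~\eqref{printed}. That bound fails in large dimension when $t>1.34$. We leave open whether it holds in all dimensions when $t$ is below a small absolute constant. By Remark~\ref{rmk_floor}, a proof would need a tool other than Theorem~\ref{thm_pac}.

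\end{document}
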